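# Beyond One Big Jump: Sharp Tail Analysis for Averaged SGD with Heavy-Tailed Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study averaged stochastic gradient descent (ASGD) in a linear model whose covariates are heavy-tailed. Nagaev type bounds attribute a large error to Gaussian fluctuation or to one outlying observation. We show that heavy-tailed covariates create a third mechanism, a cascade of early outliers whose effects multiply. Let the step size be $\eta_0t^{-\alpha}$ and let $\|X\|^2$ have a Pareto tail of index $\psi>2$. For light-tailed noise and $\alpha\psi>2$, the probability that the error after $T$ steps exceeds a fixed tolerance is
$$T^{-\psi}\exp\left\{(c_\star+o(1))(\log T)^{1/(1+\alpha\psi)}\right\},$$
where $c_\star$ is explicit in every dimension and for every mini-batch size. Conditionally on failure, the number of outliers diverges, and we identify their limiting profile in time. We also obtain matching upper and lower bounds for other values of $\alpha\in(0,1)$, with a phase transition at $\alpha\psi=1$. Finally, $2q$ moments of the covariates suffice for the Nagaev inequality of order $q$, with no condition on the mini-batch size, whereas the corresponding weak moment does not.

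**Keywords:** Stochastic gradient descent, heavy-tailed design, Nagaev inequality, products of random matrices.

## 1. Introduction

A sum of independent heavy-tailed variables becomes large either through many small contributions or through a single big one. Nagaev's inequality (Nagaev, 1979) has one term for each possibility. Lou et al. (2022) proved an inequality of this form for the ASGD estimate $\bar\theta_T$ (Polyak and Juditsky, 1992) in linear regression. When the regression noise has $q>2$ moments, their bound reads
$$\mathbb P(\|\bar\theta_T-\theta^\star\|>x)\le Ce^{-cTx^2}+\frac{C}{T^{q-1}x^q}.\tag{1}$$
They also showed that both terms are present in the mean estimation model, where the covariate is constant.

Their theorem asks much more of the covariates than of the noise. For step sizes $\eta_0t^{-\alpha}$, it needs $2s$ moments of the covariates with $s>\max\{4,q,(2q-4\alpha)/(2-\alpha)\}$, and a mini-batch size at least of order $p^2$ in dimension $p$. These conditions keep the covariates from affecting the form of the tail. This leads us to ask: *If the heavy tail lies in the covariates, is a large error of ASGD still caused by one outlier?*

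The answer is no. An outlying covariate multiplies the current error, so several outliers can share the work of making the error large. There are many ways to share it, which favors using many outliers. On the other hand, the step size decays, so each additional outlier is more expensive. We determine the resulting balance. For light-tailed noise, $\mathbb P(\|X\|^2>z)\sim\mathrm{const}\cdot z^{-\psi}$, $a=\alpha\psi>2$ and any fixed $x>0$, we prove
$$\mathbb P(\|\bar\theta_T-\theta^\star\|>x)=T^{-\psi}\exp\left\{(1+a+o(1))\left[\frac{\psi\eta_0^\psi\rho}{B^{\psi-1}}\left(\frac{\pi/a}{\sin(\pi/a)}\right)^a\log T\right]^{1/(1+a)}\right\}.\tag{2}$$
Here $B$ is the mini-batch size, and $\rho$ is the largest eigenvalue of an operator measuring how well the directions of two outliers align. A typical failed run contains on the order of $(\log T)^{1/(1+a)}$ outliers at its very beginning.

Later work on Nagaev type bounds does not cover this situation. Li et al. (2025) prove a Fuk–Nagaev inequality for ASGD with a constant step size. Suvorikova et al. (2026) assume that the conditional moments of the gradient noise are bounded by constants, which fails for least squares with random covariates. Li et al. (2026) derive exact one-jump tail laws for additive noise of infinite variance.

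Multiplicative noise is known to thicken tails. With a constant step size it produces the power laws of Kesten (1973); see Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021). With decaying step sizes it can rule out Weibull tails (Chen et al., 2023; Khodadadian and Zubeldia, 2025; Agrawal et al., 2026). It is also classical that a product of a fixed number of Pareto variables gains a logarithmic factor in its tail (Jessen and Mikosch, 2006), and that some rare events for random walks need a fixed number of big jumps (Rhee et al., 2019). To our knowledge, neither the tail (2) nor a diverging number of jumps has been identified for SGD.

**Contribution.** Our main result is a pair of matching upper and lower bounds for the contribution of heavy-tailed covariates, with the exact constant in the exponent of the cascade term. We then describe the run conditionally on failure. Along the way we prove (1) under $\mathbb E\|X\|^{2q}<\infty$ for every $B$ and $\eta_0$, and show that $\mathbb P(\|X\|>z)=O(z^{-2q})$ is not enough. The dimension is fixed throughout. Unlike Lou et al. (2022), we do not track the multiplicative constants.

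**Organization.** Section 2 describes the model. Section 3 states the upper bounds and the two main lemmas. Section 4 gives the lower bound, the exact deviation and the conditional limit. Proofs are in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|V\|_{L^s}=(\mathbb E\|V\|^s)^{1/s}$, and $\mathbb S$ for the unit sphere of $\mathbb R^p$. The symbol $\mathbb E_t$ denotes conditional expectation given the first $t$ mini-batches. Positive constants $c,C$ may depend on the model, the parameters of the algorithm and any tolerance that has been fixed. They never depend on $T$ or $x$.

### 2.2 Linear model setting

The data satisfy $y_i=X_i^\top\theta^\star+\epsilon_i$, where the pairs $(X_i,\epsilon_i)$ are i.i.d. and $X_i$ is independent of $\epsilon_i$. Fix $\theta_0\in\mathbb R^p$, $B\ge1$, $\eta_0>0$ and $\alpha\in(0,1)$. Put $\eta_t=\eta_0t^{-\alpha}$ for $t\geq1$, and
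$$A_t=\frac1B\sum_{i=(t-1)B+1}^{tB}X_iX_i^\top,\qquad \mathcal E_t=\frac1B\sum_{i=(t-1)B+1}^{tB}X_i\epsilon_i.$$
The error $\Delta_t=\theta_t-\theta^\star$ of mini-batch SGD for the squared loss obeys
$$\Delta_t=(I-\eta_tA_t)\Delta_{t-1}+\eta_t\mathcal E_t.\tag{3}$$
The ASGD estimate is $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$. We write $A$ for a copy of $A_t$, and set
$$S_T=\sum_{t=1}^T\Delta_t,\qquad \tau_t=\sum_{k=1}^t\eta_k,\qquad \Pi_{k,t}=(I-\eta_tA_t)\cdots(I-\eta_{k+1}A_{k+1}),$$
with $\Pi_{t,t}=I$.

### 2.3 Assumptions

**Assumption 1** *The matrix $\Sigma=\mathbb EXX^\top$ has smallest eigenvalue $\lambda>0$. The noise has mean zero and variance $\sigma^2>0$. For some $q>2$, both $\mathbb E|\epsilon|^q$ and $\mathbb E\|X\|^q$ are finite.*

**Assumption 2** *For some $\psi\in(2,q]$ and some finite nonzero measure $\Lambda$ on $\mathbb S$,*
$$z^\psi\,\mathbb P\left(\|X\|^2>z,\ X/\|X\|\in\cdot\right)\Longrightarrow\Lambda\qquad(z\to\infty).$$
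*If $\alpha\psi<1$, we also require that $\Lambda$ be irreducible: it is not concentrated on $E\cup E^\perp$ for any subspace $E\ne\{0\},\mathbb R^p$.*

The geometry of the outliers enters through the operator
$$\mathcal Kf(v)=\int_{\mathbb S}|u^\top v|^\psi f(u)\,\Lambda(du).$$
Let $\rho$ be its largest eigenvalue on $L^2(\Lambda)$. For $g\ge0$, let $\chi(g)$ be the largest eigenvalue of the operator on $L^2(\Lambda)$ with kernel
$$k_g(u,v)=\int_0^\infty e^{-gr}|u^\top e^{-r\Sigma}v|^\psi\,dr.$$
These kernels are continuous, symmetric, nonnegative and positive on the diagonal. Hence $\rho$ and $\chi(g)$ are positive, equal the operator norms, and have nonnegative eigenfunctions. The variational formula shows that $\chi$ is continuous and strictly decreasing, with $\chi(g)\le\Lambda(\mathbb S)/g$.

**Remark 1** *Student covariates with $\nu>4$ degrees of freedom have $\psi=\nu/2$. If the coordinates are independent $t_\nu$ variables, then $\rho=\lim_{z\to\infty}z^\nu\mathbb P(|t_\nu|>z)$ in every dimension. If $X$ is spherically symmetric, then $\Lambda$ is irreducible, $\rho=\Lambda(\mathbb S)\mathbb E|U_1|^\psi$ for $U$ uniform on $\mathbb S$, and $\chi(g)=\rho/(g+\psi\lambda)$. For $\alpha\ge1/2$ irreducibility is never required, so an intercept and light-tailed coordinates are allowed.*

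## 3. Main Results

### 3.1 Nagaev type upper bounds

Write $\Theta_T(s)=\sum_{t=1}^Tt^{-\alpha s/2}$. This quantity lies between $1$ and $T$, and it is bounded when $\alpha s>2$.

**Theorem 2 (Finite moments)** *Let Assumption 1 hold, and suppose $\mathbb E\|X\|^{2s}<\infty$ for some $s\in(2,q]$. Then for all $T\ge1$ and $x>0$,*
$$\mathbb P(\|\bar\theta_T-\theta^\star\|>x)\le Ce^{-cTx^2}+\frac C{T^{q-1}x^q}+\frac{C\,\Theta_T(s)}{(Tx)^s}.$$
*In particular, (1) holds whenever $\mathbb E\|X\|^{2q}<\infty$.*

Under Assumption 2 one might expect this bound to hold with $s=\psi$, but a further term appears. To describe it, put
$$a=\alpha\psi,\qquad b=\psi B^{1-\psi}\eta_0^\psi,\qquad \beta=\max\left\{\frac1a,\ \frac{1-\alpha}{a-\alpha}\right\},$$
and for $h>0$ define
$$\mathcal D(h)=\begin{cases}\dfrac{\pi}{\sin(\pi/a)}\left(\dfrac{b\rho}{h}\right)^{\beta},&a>1,\\[3mm] \dfrac{b\rho}{(\psi-1)h}\log\dfrac1h,&a=1,\\[3mm] \dfrac{\eta_0}{1-\alpha}\displaystyle\int_0^\infty\left(\frac{b\chi(g)}{\eta_0h}\right)^{\beta}dg,&a<1.\end{cases}\tag{4}$$
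The integral is finite because $\beta>1$ when $a<1$. For $\ell>0$, let $h_\ell$ solve $h\ell=\beta\mathcal D(h)$. The *cascade exponent* is
$$\mathcal I(\ell)=h_\ell\ell+\mathcal D(h_\ell)=(1+\beta)\mathcal D(h_\ell).$$
Explicitly,
$$\mathcal I(\ell)=\left(1+\frac1\beta\right)\{\beta\mathcal D(1)\}^{1/(1+\beta)}\ell^{\beta/(1+\beta)}\quad(a\ne1),\qquad \mathcal I(\ell)\sim\sqrt{\frac{2b\rho\,\ell\log\ell}{\psi-1}}\quad(a=1).$$

**Theorem 3 (Pareto type covariates)** *Let Assumptions 1 and 2 hold, and let $\kappa>0$. For all sufficiently large $T$ and all $x\ge T^{-1/2}$,*
$$\mathbb P(\|\bar\theta_T-\theta^\star\|>x)\le Ce^{-cTx^2}+\frac C{T^{q-1}x^q}+C\,\frac{\Theta_T(\psi)+e^{(1+\kappa)\mathcal I(\log(Tx))}}{(Tx)^\psi}.\tag{5}$$
*If the average is taken only over $T_b<t\le T$, where $\{\log(Tx)\}^{2/(\alpha(1-\alpha))}\le T_b\le T/2$, the same bound holds without the term containing $\mathcal I$.*

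**Remark 4** *The term $\Theta_T(\psi)$ comes from one outlying covariate acting on an error of typical size. The term containing $\mathcal I$ comes from the cascade. The power of $\ell$ in $\mathcal I(\ell)$ is $1/(1+\alpha\psi)$ for $\alpha\psi>1$, and $(1-\alpha)/(1-2\alpha+\alpha\psi)$ for $\alpha\psi<1$. In the first regime the outliers arrive so close together that the contraction between them is negligible, and $\Sigma$ does not appear in $\mathcal I$. In the second regime it does. As $\alpha\downarrow0$ the power tends to one, in agreement with the change of tail index that occurs for constant step sizes.*

### 3.2 Technical overview and proof sketch

For a time $m$, split $\Delta_t=\Delta_t^\circ+\Delta_t'$, where
$$\Delta_t^\circ=\Pi_{0,t}\Delta_0+\sum_{k\le t\wedge m}\eta_k\Pi_{k,t}\mathcal E_k,\qquad \Delta'_t=\sum_{m<k\le t}\eta_k\Pi_{k,t}\mathcal E_k.$$
With $\Xi=\sum_{t\ge1}\|\Delta^\circ_t\|$ and $S_T'=\sum_{t\le T}\Delta'_t$, we have $\|S_T\|\le\Xi+\|S'_T\|$.

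The late part $S_T'$ satisfies a Nagaev type bound. The constants in this bound depend only on a weak moment of $A$, which will allow us to let $s$ approach $\psi$.

**Lemma 5** *Let Assumption 1 hold, and fix $s_0>2$ and $K<\infty$. There are $t_0,c,C$ with the following property. If $s\in[s_0,q]$, $m\ge t_0$,*
$$\sup_{z>0}z^s\mathbb P(\|A\|>z)\le K\qquad\text{and}\qquad\eta_m^{s/2}\,\mathbb E\|A\|^s\le1,$$
*then $\mathbb E\|\Delta_t'\|^s\le C\eta_t^{s/2}$, $\mathbb E\|S'_T\|^2\le CT$, and for all $y>0$,*
$$\mathbb P(\|S_T'\|>y)\le Ce^{-cy^2/T}+CTy^{-q}+C\Theta_T(s)y^{-s}.$$

The early part $\Xi$ is governed by the rate at which the $s$-th moments of $\Pi_{k,t}$ blow up as $s\uparrow\psi$. Define
$$t_h=h^{-1/(a-\alpha)},\qquad \mathcal C_\delta=\left\{v\ne0:\int|u^\top v|^\psi\Lambda(du)\ge\delta\|v\|^\psi\right\}.$$

**Lemma 6 (Main technical lemma)** *Let Assumptions 1 and 2 hold and let $\kappa\in(0,1)$. Let $\xi$ be a random vector with nonsingular covariance, independent of $A_2,A_3,\dots$. There are $R,\delta>0$ such that, for all sufficiently small $h$ and $s=\psi-h$:*

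*(i) $\mathbb E\|\Pi_{k,t}v\|^s\le e^{(1+\kappa)\mathcal D(h)}$ for all $0\le k\le t$ and $v\in\mathbb S$.*

*(ii) $\mathbb E\|(I-\eta_tA)v\|^s\le1-\lambda\eta_t$ for all $t\ge Rt_h$ and $v\in\mathbb S$.*

*(iii) $\mathbb E\left[\|\Pi_{1,t}\xi\|^s;\ \Pi_{1,t}\xi\in\mathcal C_\delta\right]\ge e^{(1-\kappa)\mathcal D(h)}$ for some $t\in[\delta t_h,t_h/\delta]$.*

Markov's inequality of order $\psi-h$ then bounds $\mathbb P(\Xi>y)$ by roughly $y^{-\psi}\exp\{h\log y+\mathcal D(h)\}$. Choosing $h=h_{\log y}$ produces $\mathcal I$. For the lower bound, (i) and (iii) together locate the values that carry the moment, and one last outlier lifts those values above $y$.

We will use the fact that the cascade is short. Since $h_\ell=\ell^{-1/(1+\beta)+o(1)}$ and $(1+\beta)(a-\alpha)\ge1+\alpha(\psi-2)>1$,
$$t_{h_\ell}=o(\ell)\qquad(\ell\to\infty).\tag{6}$$

## 4. Tightness of the Upper Bound

### 4.1 A matching lower bound

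Both covariate terms in (5) are present in every model satisfying our assumptions.

**Theorem 7** *Let Assumptions 1 and 2 hold, and let $\kappa>0$. For all sufficiently large $T$ and $T^{-1/2}\le x\le e^T$,*
$$\mathbb P(\|\bar\theta_T-\theta^\star\|>x)\ge c\,\frac{\Theta_T(\psi)+e^{(1-\kappa)\mathcal I(\log(Tx))}}{(Tx)^\psi}.$$

Take $\psi=q$ and $x=e^T$. The numerator then grows faster than any power of $T$, so (1) fails. Thus the condition $\mathbb E\|X\|^{2q}<\infty$ in Theorem 2 cannot be relaxed to $\mathbb P(\|X\|>z)=O(z^{-2q})$. This is so for every $B$ and $\eta_0$, even when the noise is bounded.

### 4.2 Exact deviation

**Corollary 8** *Let Assumptions 1 and 2 hold, let $T\to\infty$, and let $T^{-1/2}\log T\le x\le e^T$. Suppose either that $\alpha\psi>2$ and $\mathbb E|\epsilon|^{\psi+2}<\infty$, or that $\mathcal I(\log(Tx))\ge2\log T$. Then*
$$\mathbb P(\|\bar\theta_T-\theta^\star\|>x)=(Tx)^{-\psi}\exp\{(1+o(1))\,\mathcal I(\log(Tx))\}.$$

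The first case gives (2).

**Remark 9** *Suppose the noise is Gaussian and $x$ is fixed. The linear approximation $(BT)^{-1}\sum_i\Sigma^{-1}X_i\epsilon_i$ to the ASGD error has failure probability of order $T^{1-2\psi}$, which is far smaller than (2). If $\alpha\psi<2$, Theorems 3 and 7 show that the failure probability of ASGD is of exact order $T^{1-\psi-\alpha\psi/2}$. In that case the cascade takes over only for much larger deviations.*

### 4.3 The structure of a failed run

Call step $t$ *expansive* if $\|I-\eta_tA_t\|>1$, or equivalently $\eta_t\|A_t\|>2$. Let $N(r)$ count the expansive steps $t\le r$. For $a>1$ we have $\mathbb EN(\infty)\le C\sum_t\eta_t^\psi<\infty$, so an ordinary run contains $O_{\mathbb P}(1)$ of them.

**Theorem 10** *In the first case of Corollary 8, put $\ell=\log(Tx)$ and $k=(b\rho/h_\ell)^{1/a}$, so that $k$ has order $\ell^{1/(1+a)}$. For every $z>0$ and $\kappa>0$,*
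$$\mathbb P\left(\left|\frac{N(zk)}k-\int_0^z\frac{dr}{1+r^a}\right|>\kappa\ \middle|\ \|\bar\theta_T-\theta^\star\|>x\right)\longrightarrow0.$$

Given failure, nearly all of the earliest steps are therefore expansive. Near time $rk$, the proportion of expansive steps is $1/(1+r^a)$.

## 5. Proofs

Throughout this section, $y=Tx$ and $\ell=\log y$. We also write
$$\bar\Pi_{k,t}=\mathbb E\Pi_{k,t},\qquad H_t=\sum_{j=t}^T\Pi_{t,j},\qquad Q_t=\eta_t\mathbb EH_t.$$

### 5.1 Some useful lemmas

We begin with three elementary facts. First, $\eta_{t-1}/\eta_t=1+o(\eta_t)$. Hence $\eta_t/\eta_j\le e^{o(1)(\tau_j-\tau_t)}$ as $t\to\infty$, uniformly in $j\ge t$. For each $c>0$ it follows that
$$\sum_{j\ge t}\eta_je^{-c(\tau_j-\tau_t)}\le C,\qquad \sum_{j\ge t}e^{-c(\tau_j-\tau_t)}\le C/\eta_t.\tag{7}$$

Second, if $V_k=0$ and $V_t=(I-\eta_t\Sigma)V_{t-1}+\eta_te_t$ for $t>k$, then
$$\sum_{t=k+1}^TV_t=\sum_{t=k+1}^TQ_te_t.\tag{8}$$

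Third, for $L\ge0$ and $2<s\le q$, the function $F_L(v)=(\|v\|-L)_+^s$ satisfies $\|\nabla^2F_L(v)\|\le s(s-1)(\|v\|-L)_+^{s-2}$. By Taylor's formula, every centered random vector $\zeta$ satisfies
$$\mathbb EF_L(v+\zeta)\le F_L(v)+C(\|v\|-L)_+^{s-2}\,\mathbb E\|\zeta\|^2+C\,\mathbb E\|\zeta\|^s,\tag{9}$$
where $C$ depends only on $q$.

**Lemma 11 (Nagaev, 1979, Corollary 1.8)** *Let $e_t$ be independent centered real random variables and let $q>2$. For constants depending only on $q$ and all $y>0$,*
$$\mathbb P\left(\Big|\sum_te_t\Big|>y\right)\le\frac{C_q\sum_t\mathbb E|e_t|^q}{y^q}+2\exp\left(-\frac{c_qy^2}{\sum_t\mathbb Ee_t^2}\right).$$

**Lemma 12** *Suppose $\mathbb E\|A\|^s<\infty$ for a fixed $s\in(2,q]$. Then $\|\Pi_{k,t}v\|_{L^s}\le Ce^{-c(\tau_t-\tau_k)}\|v\|$ and $\|Q_t\|\le C$. Moreover, $\eta_tH_t\to\Sigma^{-1}$ in $L^2$ as $t\to\infty$, uniformly over $T\ge2t$.*

**Proof** By (9) with $L=0$, we have $\mathbb E\|(I-\eta A)v\|^s\le1-\lambda\eta$ for $v\in\mathbb S$ and small $\eta$. The first bound follows by independence, and the second by (7).

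Telescoping gives
$$Q_t=\Sigma^{-1}(I-\bar\Pi_{t,T+1})+\sum_{j=t}^T(\eta_t-\eta_{j+1})\bar\Pi_{t,j}.$$
The last sum tends to zero by the ratio bound preceding (7). Thus $Q_t\to\Sigma^{-1}$ uniformly over $T\ge2t$. By (8),
$$(H_t-\mathbb EH_t)v=-\sum_{j=t+1}^TQ_j(A_j-\Sigma)\Pi_{t,j-1}v.$$
The summands are orthogonal, so (7) bounds the second moment by $C\|v\|^2/\eta_t$. Multiplying by $\eta_t^2$ completes the proof. ∎

**Lemma 13** *Let Assumption 2 hold and put $\hat A=A/\|A\|$. Then $z^\psi\mathbb P(\|A\|>z,\hat A\in\cdot)$ converges weakly to the image of $B^{1-\psi}\Lambda$ under $u\mapsto uu^\top$. For each $\delta>0$ there is $c_\delta>0$ such that*
$$\mathbb P\left(\|A\|>z,\ \|Av\|\ge c_\delta\|A\|\|v\|\right)\ge c_\delta z^{-\psi}\qquad(z\ge1,\ v\in\mathcal C_\delta).\tag{10}$$

**Proof** The probability that two of the $B$ values $\|X_i\|^2$ exceed $z^{2/3}$ is $o(z^{-\psi})$. Outside this event, $BA$ differs from its largest summand by $O(z^{2/3})$. This proves the convergence.

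By equicontinuity, $z^\psi\mathbb E[\|\hat Av\|^\psi;\|A\|>z]\to B^{1-\psi}\mathcal K1(v)$ uniformly on $\mathbb S$. Since $\|\hat Av\|\le1$ and $z^\psi\mathbb P(\|A\|>z)\le C$, this gives (10) for large $z$. Decreasing $c_\delta$ extends it to all $z\ge1$. ∎

For a function $f$ on $\mathbb S$, let $f_s(v)=\|v\|^sf(v/\|v\|)$, with $f_s(0)=0$. Put $w_t=bt^{-a}/h$, and note that
$$w_t/\eta_t=(b/\eta_0)(t/t_h)^{-(a-\alpha)}.\tag{11}$$

**Lemma 14 (One step)** *Let Assumption 2 hold, let $f$ be even and Lipschitz on $\mathbb S$, and let $\kappa>0$. There is $C$ such that, for all small $h$, $s=\psi-h$, $t\ge1$ and $v\in\mathbb S$,*
$$\left|\mathbb Ef_s(v-\eta_tAv)-f(v)-w_t\mathcal Kf(v)\right|\le\kappa w_t+C\eta_t.\tag{12}$$
*If $f$ is twice continuously differentiable, then also*
$$\left|\mathbb Ef_s(v-\eta_tAv)-f(v)+\eta_t\nabla f_\psi(v)^\top\Sigma v-w_t\mathcal Kf(v)\right|\le\kappa w_t+C\eta_t(\eta_t+h).\tag{13}$$

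**Proof** Write $\eta=\eta_t$, fix a large $L$, and let $J=\{\eta\|A\|>L\}$. As $\mathbb E\|A\|^2<\infty$, both $\mathbb P(J)$ and $\mathbb E[\eta\|A\|;J]$ are $O(\eta^2)$.

The functions $f_s$, $2\le s\le\psi$, are uniformly Lipschitz on the ball of radius $L+1$. Hence $J^c$ contributes $f(v)+O_L(\eta)$. In the smooth case their gradients are uniformly Lipschitz there, and $\nabla f_s(v)=\nabla f_\psi(v)+O(h)$. The contribution of $J^c$ is then
$$f(v)-\eta\nabla f_\psi(v)^\top\Sigma v+O_L(\eta^2+\eta h).$$

On $J$, evenness and homogeneity give
$$f_s(v-\eta Av)=(\eta\|A\|)^s\{f_\psi(\hat Av)+O(L^{-1}+h)\}.$$
For a bounded random variable $\zeta$, Fubini's theorem gives
$$\mathbb E[(\eta\|A\|)^s\zeta;J]=L^s\,\mathbb E[\zeta;J]+\int_L^\infty sz^{s-1}\,\mathbb E[\zeta;\|A\|>z/\eta]\,dz.$$
We use this with $\zeta=1$ and $\zeta=f_\psi(\hat Av)$. The first term on the right is $O(\eta^\psi)=O(hw_t)$. Lemma 13 applies to the integrand uniformly in $v$, because $z/\eta\ge L/\eta_0$. Since $f_\psi(uu^\top v)=|u^\top v|^\psi f(u)$, the event $J$ contributes
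$$w_t\,\frac{sL^{-h}}\psi\left\{\mathcal Kf(v)+o_{L\to\infty}(1)+O(h)\right\}+O(hw_t).$$
Choose $L$ large and then $h$ small. ∎

### 5.2 Proof of Lemma 5

Put $Z_t=\Delta'_t/\sqrt{\eta_t}$. For $t>m$ we have $Z_t=M_tZ_{t-1}+\zeta_t$, where
$$M_t=\sqrt{\eta_{t-1}/\eta_t}\,(I-\eta_t\Sigma),\qquad \zeta_t=\sqrt{\eta_t}\,\mathcal E_t-\sqrt{\eta_{t-1}\eta_t}\,(A_t-\Sigma)Z_{t-1}.$$
For large $t_0$, $\|M_t\|\le1-\lambda\eta_t/2$. Write $r=\|Z_{t-1}\|$. The hypotheses imply
$$\mathbb E_{t-1}\|\zeta_t\|^2\le C(\eta_t+\eta_t^2r^2),\qquad \mathbb E_{t-1}\|\zeta_t\|^s\le C\eta_t^{s/2}(1+r^s).$$

*Step 1: bounds on the iterates.* Let $W=\{(1-\lambda\eta_t/2)r-L\}_+$. Then $F_L(Z_{t-1})\ge W^s+(\lambda/2)\eta_trW^{s-1}$. Distinguishing whether $\eta_tr$ is smaller or larger than a small multiple of $W$, we also have
$$CW^{s-2}\eta_t^2r^2\le(\lambda/4)\eta_trW^{s-1}+C'\eta_t^sr^s.$$
Therefore (9) yields
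$$\mathbb E_{t-1}F_L(Z_t)\le F_L(Z_{t-1})-\frac\lambda4\eta_trW^{s-1}+C\eta_tW^{s-2}+C\eta_t^{s/2}(1+r^s).\tag{14}$$

For $L=0$ and large $t_0$, the right side is at most $(1-c\eta_t)r^s+C\eta_t$. Thus $\mathbb E\|Z_t\|^s\le C$, which is the first assertion.

For $L>0$ we have $W^{s-2}\le r^s/L^2$. Sum (14) up to the first time that $\|Z_t\|>2L$, and take expectations. This gives
$$L^s\,\mathbb P\left(\max_{t\le T}\|Z_t\|>2L\right)\le C\{\tau_T/L^2+\Theta_T(s)\}.\tag{15}$$
The second moment recursion also gives, for $j\ge t\ge m$,
$$\mathbb E_t\|Z_j\|^2\le e^{-c(\tau_j-\tau_t)}\|Z_t\|^2+C.\tag{16}$$

*Step 2: decomposition of the sum.* By (8),
$$S_T'=\sum_{m<t\le T}Q_t\mathcal E_t-\mathcal M_T,\qquad \mathcal M_t=\sum_{m<j\le t}d_j,\qquad d_j=Q_j(A_j-\Sigma)\Delta'_{j-1}.$$
This shows $\mathbb E\|S_T'\|^2\le CT$. Lemma 11, applied to each coordinate of the first sum, gives the first two terms of the tail bound.

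It remains to bound $\mathcal M_T$. The weak moment hypothesis and independence give $\mathbb P(\|d_j\|>z)\le C\eta_j^{s/2}z^{-s}$. Together with (15), this yields
$$\mathbb P\left(\max_{m<t\le T}(\|d_t\|\vee\|Z_t\|)>z\right)\le C\Theta_T(s)z^{-s}\qquad(z\ge\sqrt{\tau_T}).\tag{17}$$
By Doob's inequality, (16) and (7),
$$\mathbb E_t\max_{t\le j\le T}\|\mathcal M_j-\mathcal M_t\|^2\le C(\|Z_t\|^2+\tau_T).\tag{18}$$

*Step 3: a good-$\lambda$ argument, following Burkholder (1973).* Let $P(z)=\mathbb P(\max_{t\le T}\|\mathcal M_t\|>z)$. Take $\delta\le1/2$ and $z\ge\sqrt{\tau_T}/\delta$, and stop the martingale when its norm first exceeds $z$. Suppose that $\|d_t\|\vee\|Z_t\|\le\delta z$ at that time. To exceed $2z$, the martingale must still move by $z/2$, which has conditional probability at most $C\delta^2$ by (18). Hence (17) gives
$$P(2z)\le C_\delta\Theta_T(s)z^{-s}+C\delta^2P(z).$$
Put $n=(q+1)/\alpha$ and choose $\delta$ with $C\delta^2\le2^{-n}$. Iterate over $z=y/2,y/4,\dots$ for as long as $z\ge\sqrt{\tau_T}/\delta$. We obtain
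$$P(y)\le C\Theta_T(s)y^{-s}+C(\sqrt{\tau_T}/y)^n.$$
For $y\ge\sqrt T$ we have $\sqrt{\tau_T}\le Cy^{1-\alpha}$, so the last term is at most $Cy^{-s}$. For $y\le2\sqrt T$ the lemma is trivial once $C$ is large. ∎

### 5.3 Proof of Lemma 6

Part (ii) follows from (13) with $f=1$. Indeed, $\nabla f_\psi(v)^\top\Sigma v\ge2\lambda$, and (11) makes $w_t/\eta_t$ as small as we like for $t\ge Rt_h$ when $R$ is large. It therefore suffices to prove (i) for $t\le Rt_h$. Below, $\kappa$ is an arbitrarily small tolerance.

**The case $a\ge1$.** For fixed $\rho',r>0$, comparison with an integral gives
$$\sum_{t\le rt_h}\log(1+\rho'w_t)\sim(\rho'/\rho)^\beta\,\mathcal D(h),\qquad \sum_{t\le rt_h}\eta_t=o(\mathcal D(h)).\tag{19}$$
For $a>1$, this uses $h^{-1/a}=o(t_h)$ and $\int_0^\infty\log(1+z^{-a})\,dz=\pi/\sin(\pi/a)$. For $a=1$, the first sum is asymptotic to $(b\rho'/h)\log(ht_h)$, and $ht_h=h^{-1/(\psi-1)}$.

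*Upper bound.* Let $f=\sum_{j\ge0}(\rho+\kappa)^{-j}\mathcal K^j1$. The series converges uniformly, since $\|\mathcal K^j1\|_\infty\le\Lambda(\mathbb S)\rho^{j-1}$ for $j\ge1$. The identity $f=1+\mathcal Kf/(\rho+\kappa)$ shows that $f$ is even and Lipschitz, that $f\ge1$, and that $\mathcal Kf\le(\rho+\kappa)f$. By (12) and homogeneity,
$$\mathbb Ef_s(v-\eta_tAv)\le\{1+(\rho+2\kappa)w_t+C\eta_t\}f_s(v)\qquad(v\in\mathbb R^p).\tag{20}$$
All these factors are at least one. Iterating (20) and using (19) proves (i).

*Lower bound.* Now let $f\ge0$ be an eigenfunction for $\rho$, extended to all of $\mathbb S$ by $f=\mathcal Kf/\rho$. It may vanish somewhere, so we work with $\tilde f=(f-\gamma)_+$ for a small $\gamma>0$.

Let $P_E$ be the projection onto the span of the support of $f\,d\Lambda$. By compactness, $\mathcal Kf(v)\ge c\|P_Ev\|^\psi$. Also, $\mathcal Kf(v)-\mathcal K\tilde f(v)\le\gamma\Lambda(\mathbb S)\|P_Ev\|^\psi$. Hence $\mathcal K\tilde f\ge(1-\kappa)\rho f$ for small $\gamma$. Since $\mathbb P(P_E\xi\ne0)>0$, we may also arrange that $\mathbb E\tilde f_s(\xi)\ge c$ for all $s\in[2,\psi]$.

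Wherever $\tilde f>0$ we have $f=\tilde f+\gamma$. Apply (12) to $\tilde f$ with tolerance $(1-\kappa)\rho\gamma/2$. By (11), there is $r>0$ such that the surplus $(1-\kappa)\rho\gamma w_t$ absorbs both error terms for all $t\le rt_h$. For those $t$,
$$\mathbb E\tilde f_s(v-\eta_tAv)\ge\{1+(1-\kappa)\rho w_t\}\tilde f_s(v).$$
This inequality is trivial wherever $\tilde f_s(v)=0$.

Iterate it over $2\le t\le\lfloor rt_h\rfloor$ and use (19), in which the term $t=1$ is negligible. Finally, $\rho f\le(\max f)\mathcal K1$ shows that $\tilde f_s(v)\le C\|v\|^s\mathbf 1\{v\in\mathcal C_\delta\}$ for small $\delta$. This proves (iii).

**The case $a<1$.** For $g\ge0$, let $\phi\ge0$ be an eigenfunction for $\chi(g)$, and put
$$f^g(v)=\int k_g(u,v)\phi(u)\,\Lambda(du).$$
This function is even and twice continuously differentiable, and it equals $\chi(g)\phi$ almost everywhere with respect to $\Lambda$.

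It is also strictly positive on $\mathbb S$. To see this, let $E$ be the span of the support of $\phi\,d\Lambda$. Every zero of $f^g$ lies in $E^\perp$, so $\Lambda$ is concentrated on $E\cup E^\perp$. Irreducibility then forces $E=\mathbb R^p$.

Integration by parts in the definition of $k_g$ gives
$$-\nabla f^g_\psi(v)^\top\Sigma v=gf^g(v)-\mathcal Kf^g(v)/\chi(g).$$
Fix a small $r_0>0$. By (13) and (11), as $h\to0$,
$$\mathbb Ef_s^g(v-\eta_tAv)=\{1+(g+o(1))\eta_t\}f^g(v)+\{w_t-\eta_t/\chi(g)\}\mathcal Kf^g(v),\tag{21}$$
uniformly over $t\ge r_0t_h$ and $v\in\mathbb S$.

Let $r_*=\{b\chi(0)/\eta_0\}^{1/(a-\alpha)}$. For $r\le r_*$, let $G(r)$ be the solution $g$ of $b\chi(g)=\eta_0r^{a-\alpha}$. Put $G(r)=0$ for $r>r_*$. The function $G$ is continuous and nonincreasing. By Fubini's theorem and $t_h^{1-\alpha}=h^{-\beta}$,
$$t_h^{1-\alpha}\int_0^\infty\eta_0r^{-\alpha}G(r)\,dr=\mathcal D(h).\tag{22}$$

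We may assume $r_0<r_*\le R$. Take a finite partition of $[r_0,R]$ that includes $r_*$, and consider the steps with $t/t_h$ in a cell $(r,r']$. By (11), the last term of (21) is nonpositive for $g=G(r)$. If $r'\le r_*$, it is nonnegative for $g=G(r')$.

Passing from one function $f^g$ to another costs a constant factor, and the number of such changes does not depend on $h$. Iterating (21) therefore bounds the logarithmic growth of the $s$-th moment, up to $o(\mathcal D(h))$, by Riemann sums for (22). We get an upper sum over $[r_0,R]$ and a lower sum over $[r_0,r_*]$. Because $G\ge0$, the upper bound also applies to any subinterval of these steps.

It remains to treat $t\le r_0t_h$. Irreducibility gives $\min_{\mathbb S}\mathcal K1>0$. For small $r_0$, (12) with $f=1$ and (11) then show that
$$1\le\mathbb E\|v-\eta_tAv\|^s\le1+Cw_t\qquad(v\in\mathbb S),$$
with $C$ independent of $r_0$. Moreover, $\sum_{t\le r_0t_h}w_t\le Cr_0^{1-a}\mathcal D(h)$. Taking $r_0$ small and the partition fine proves (i). It also proves (iii) with $t=\lfloor r_*t_h\rfloor$, since here $\mathcal C_\delta=\mathbb R^p\setminus\{0\}$ for small $\delta$. ∎

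### 5.4 Proof of Theorems 2 and 3

For Theorem 2, take $m$ to be a constant large enough for Lemma 5. Lemma 12 and Minkowski's inequality give $\mathbb E\Xi^s<\infty$. Combining Markov's inequality for $\Xi$ with Lemma 5 proves the theorem. The same decomposition gives, for this fixed $s$,
$$\mathbb E\|\Delta_t\|^s\le C\eta_t^{s/2},\qquad\mathbb E\|S_T\|^2\le CT.\tag{23}$$

For Theorem 3, note that $\ell\ge\frac12\log T$ is large, and take $m=\lceil\ell^{2/\alpha}\rceil$.

*The late part.* Apply Lemma 5 with $s=\psi-1/\ell$. By Lemma 13, the weak moments of $A$ are uniformly bounded and $\mathbb E\|A\|^s\le C\ell$. Also $\eta_m^{s/2}\le\eta_0\ell^{-2}$, so the hypotheses hold. We have $y^{-s}=ey^{-\psi}$, and $\Theta_T(s)\le e\,\Theta_T(\psi)$ because $T\le y^2$. This accounts for all terms of (5) except the one containing $\mathcal I$.

*The early part.* Now take $h=h_\ell$ and $s=\psi-h$. By Lemma 6(i) and Minkowski's inequality,
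$$\|\Delta_t^\circ\|_{L^s}\le Cm\,e^{(1+o(1))\mathcal D(h)/s}\qquad(t\le m).$$
By (6), $m\ge Rt_h$. For $t>m$, Lemma 6(ii) therefore gives the same bound multiplied by $e^{-\lambda(\tau_t-\tau_m)/\psi}$. Sum these bounds using (7). Since $\log m=o(\mathcal D(h))$, we obtain
$$\mathbb E\Xi^s\le Cm^{2\psi}e^{(1+o(1))\mathcal D(h)}=e^{(1+o(1))\mathcal D(h)}.\tag{24}$$
Markov's inequality now gives $\mathbb P(\Xi>y/2)\le Cy^{-\psi}e^{h\ell+(1+o(1))\mathcal D(h)}$, which proves (5).

*Discarding the first $T_b$ iterates.* The late part becomes $S_T'-S'_{T_b}$, and Lemma 5 applies to each term. For the early part, the bound (24) gains a factor $e^{-c(\tau_{T_b}-\tau_m)}\le e^{-c'\ell^2}$. This cancels the cascade term, because $\mathcal I(\ell)=o(\ell)$. ∎

### 5.5 Proof of Theorem 7

We prove the two parts of the lower bound separately. Steps 1–3 treat the cascade, and Step 4 treats a single outlier.

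*Step 1: removing the additive noise.* Replace $\epsilon_1,\dots,\epsilon_B$ by independent copies, and denote the resulting quantities by a tilde. Then
$$S_T-\tilde S_T=\sum_{t=1}^TV_t,\qquad V_t=\Pi_{1,t}\xi,\qquad\xi=\eta_1(\mathcal E_1-\tilde{\mathcal E}_1).$$
The vector $\xi$ has nonsingular covariance and a finite $\psi$-th moment.

Next, for a given $t<T$, replace $A_{t+1}$ in this sum by an independent copy $\tilde A$. Two applications of the triangle inequality give
$$4\,\mathbb P(\|S_T\|>y)\ge\mathbb P\left(\|\eta_{t+1}H_{t+1}(A_{t+1}-\tilde A)V_t\|>4y\right).\tag{25}$$
The variables $H_{t+1}$, $A_{t+1}$, $\tilde A$ and $V_t$ are independent.

*Step 2: a truncated moment.* We use the tilting argument behind Kohlbecker's Tauberian theorem (Bingham et al., 1987, Section 4.12). Let $\kappa$ be small, and put $\ell'=\ell/(1+\kappa)$, $h=h_{\ell'}$ and $D=\mathcal D(h)$. Thus $h\ell'=\beta D$. Choose $r>0$ so small that, for some $\kappa'\in(0,\kappa/2)$,
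$$\max\left\{(1-r)^{-\beta}-r\beta(1+\kappa),\ (1+r)^{-\beta}+r\beta(1-\kappa)\right\}\le1-3\kappa'.$$
Take $t$ and $\delta$ from Lemma 6(iii) with tolerance $\kappa'$, and let $Y=\|V_t\|\mathbf 1\{V_t\in\mathcal C_\delta\}$. Then $\mathbb EY^{\psi-h}\ge e^{(1-\kappa')D}$.

Since $\mathcal D((1\pm r)h)\sim(1\pm r)^{-\beta}D$, Lemma 6(i) gives, for large $\ell$,
$$\mathbb E[Y^{\psi-h};Y>e^{(1+\kappa)\ell'}]\le e^{-r\beta(1+\kappa)D}\,\mathbb EY^{\psi-(1-r)h}\le e^{(1-2\kappa')D},$$
$$\mathbb E[Y^{\psi-h};Y<e^{(1-\kappa)\ell'}]\le e^{r\beta(1-\kappa)D}\,\mathbb EY^{\psi-(1+r)h}\le e^{(1-2\kappa')D}.$$
So at least half of $\mathbb EY^{\psi-h}$ comes from the range $e^{(1-\kappa)\ell'}\le Y\le y$. On this range $Y^h\ge e^{(1-\kappa)\beta D}$. Therefore
$$\mathbb E[Y^\psi;Y\le y]\ge\tfrac12e^{(1-\kappa)\beta D+(1-\kappa')D}\ge e^{(1-3\kappa)\mathcal I(\ell)}.\tag{26}$$

*Step 3: the last outlier.* The time $t$ tends to infinity. By (6) and $\ell\le2T$, it also satisfies $t+1\le T/2$ for large $T$. Lemma 12 then shows that, with probability at least $1/4$, the smallest singular value of $\eta_{t+1}H_{t+1}$ is at least $1/(2\|\Sigma\|)$ and $\|\tilde A\|\le C$.

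On $\{0<Y\le y\}$, apply (10) to $A_{t+1}$ with $v=V_t$ and $z=C_1y/Y$, where $C_1$ is a large constant. By (25),
$$\mathbb P(\|S_T\|>y)\ge cy^{-\psi}\,\mathbb E[Y^\psi;Y\le y].$$
Together with (26), this gives the cascade term, since $\kappa$ is arbitrary.

*Step 4: a single outlier.* Let $S^{(t)}$ be the conditional expectation of $S_T$ given all mini-batches except the $t$-th. Since $S_T$ is affine in $(A_t,\mathcal E_t)$,
$$S_T=S^{(t)}+\eta_tH_t\{\mathcal E_t-(A_t-\Sigma)\Delta_{t-1}\}.\tag{27}$$
By (23) with a fixed $s\in(2,\psi)$, we have $\mathbb E\|S^{(t)}\|^2\le CT$.

Fix $u$ in the support of $\Lambda$. Expand (3) using the matrices $\bar\Pi_{k,t}$. The martingale differences $\mathcal E_k$ and $(A_k-\Sigma)\Delta_{k-1}$ are uncorrelated, so for large $t$,
$$\mathbb E(u^\top\Delta_t)^2\ge\frac{\sigma^2\lambda}B\sum_{t-1/\eta_t\le k\le t}\eta_k^2\|\bar\Pi_{k,t}u\|^2\ge c\eta_t.$$
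By (23) and the Paley–Zygmund inequality, $|u^\top\Delta_{t-1}|\ge c\sqrt{\eta_t}$ with probability bounded away from zero.

The measure $\Lambda$ charges every neighborhood of $u$. Markov's inequality and Lemma 12 therefore give constants $\delta,t_1$ such that, for $t_1\le t\le T/2$, the following hold simultaneously with probability at least $\delta$:
$$\Delta_{t-1}\in\mathcal C_\delta,\qquad \delta\le\frac{\|\Delta_{t-1}\|}{\sqrt{\eta_t}}\le\frac1\delta,\qquad\|S^{(t)}\|\le\frac{\sqrt T}\delta,\qquad\min_{v\in\mathbb S}\|\eta_tH_tv\|\ge\delta.$$
This event is independent of the $t$-th mini-batch. Put $z_t=C_2y/\sqrt{\eta_t}$. Let $\mathcal B_t$ be the event that, in addition,
$$\|A_t\|>z_t,\qquad\|A_t\Delta_{t-1}\|\ge c_\delta\|A_t\|\|\Delta_{t-1}\|,\qquad\max_{(t-1)B<i\le tB}|\epsilon_i|\le2\sigma.$$
By (10), $\mathbb P(\mathcal B_t)\ge cz_t^{-\psi}$.

On $\mathcal B_t$ we have $\|\mathcal E_t\|\le2\sigma\|A_t\|^{1/2}=o(\sqrt{\eta_t}\|A_t\|)$, because $\eta_tz_t\ge C_2\sqrt{T\eta_T}\to\infty$. For large $C_2$, (27) therefore gives $\|S_T\|>y$ on $\mathcal B_t$.

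Finally, $\mathbb P(\mathcal B_t\cap\mathcal B_j)\le Cz_t^{-\psi}z_j^{-\psi}$ for $j\ne t$, and $\sum_tz_t^{-\psi}\le CT^{1-\psi/2}\to0$. Bonferroni's inequality yields
$$\mathbb P(\|S_T\|>y)\ge c\sum_{t_1\le t\le T/2}z_t^{-\psi}\ge c'\,\Theta_T(\psi)\,y^{-\psi}.\qquad∎$$

### 5.6 Proof of Corollary 8 and Theorem 10

Since $\sqrt Tx\ge\log T$, the Gaussian term in (5) is $O(y^{-\psi})$. In the first case of the corollary we may take $q=\psi+2$, because $\psi+2<2\psi$. Then $Ty^{-q}\le y^{-\psi}$ and $\Theta_T(\psi)=O(1)$. In the second case, both $Ty^{-q}$ and $\Theta_T(\psi)y^{-\psi}$ are at most $y^{-\psi}e^{\mathcal I(\ell)/2}$. Theorems 3 and 7 now prove the corollary.

For Theorem 10, use the decomposition of Section 5.4. The estimates just made show that $\mathbb P(\|S_T'\|>y/2)=O(y^{-\psi})$. This is negligible compared with $\mathbb P(\|S_T\|>y)$, so it remains to control $\Xi$.

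Take $h=h_\ell$ and $s=\psi-h$. Then $\rho w_t=(k/t)^a$. For a fixed real $\gamma$, we repeat the proof of (24) with the weight $e^{\gamma N(zk)}$.

At a step $t\le zk$, the weight equals $e^\gamma$ on the event $J$ in the proof of Lemma 14, provided $L>2$. It changes the contribution of $J^c$ by $O(\eta_t^2)$. Thus (20) holds for the weighted expectation, with $w_t$ replaced by $e^\gamma w_t$.

In a term $\Pi_{j,t}\mathcal E_j$ or $\Pi_{0,t}\Delta_0$, the steps outside the matrix product contribute a factor of at most $e^{|\gamma|}\prod_i(1+C\eta_i^\psi)<\infty$. Minkowski's inequality for the weighted measure therefore gives
$$\mathbb E\left[\Xi^se^{\gamma N(zk)}\right]\le e^{k\Psi(\gamma)+o(k)},\qquad\Psi(\gamma)=\int_0^\infty\log\left(1+e^{\gamma\mathbf 1\{r\le z\}}r^{-a}\right)dr.$$
Here $k\Psi(0)=\mathcal D(h)$ and $\Psi'(0)=\int_0^z(1+r^a)^{-1}dr$.

Choose $\gamma>0$ so small that $\Psi(\pm\gamma)-\Psi(0)\mp\gamma\Psi'(0)\le\gamma\kappa/2$. Markov's inequality, applied with $\gamma$ and with $-\gamma$, gives
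$$\mathbb P\left(\Xi>y/2,\ |N(zk)/k-\Psi'(0)|>\kappa\right)\le y^{-\psi}e^{\mathcal I(\ell)-\gamma\kappa k/2+o(k)}.$$
Since $k$ is proportional to $\mathcal I(\ell)$, Corollary 8 shows that this is $o(\mathbb P(\|S_T\|>y))$. ∎

## 6. Discussion and Future Directions

Heavy tails in the noise and heavy tails in the covariates make ASGD fail in different ways. When $\mathbb E\|X\|^{2q}<\infty$, the two-term Nagaev bound holds for every mini-batch size. For Pareto type covariates, the tail contains a factor $e^{(1+o(1))\mathcal I(\log(Tx))}$. It grows faster than every power of $\log(Tx)$ and comes from a diverging number of outliers. Changing $B$ or $\eta_0$ affects only the constant in $\mathcal I$, while a polylogarithmic burn-in removes the factor.

Our description of the cascade is asymptotic, and its length grows slowly with $T$. The $o(1)$ in the exponent hides lower-order effects, including the contraction between outliers, and a formula with relative error tending to zero would have to account for them. Other open cases are reducible angular measures when $\alpha\psi<1$, covariates with $\psi\le2$, and dimensions that grow with $T$.
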